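# Weak Convexity of Sets with Respect to a Locally Uniformly Convex Quasiball

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a parabolic, boundedly uniformly convex quasiball $M$ in a Banach space, G. E. Ivanov proved that three properties of a closed set $A$ are equivalent: weak convexity with respect to $M$, well posedness of best approximation on the $M$-tube around $A$, and single-valuedness and continuity of the $M$-projection on this tube. We show that for every locally uniformly convex quasiball in an arbitrary Banach space, the last two properties hold exactly when $A$ is weakly convex and each point of the tube has an $M$-projection. No other quasiball satisfies this equivalence for all closed sets. The existence of projections is automatic under Ivanov's assumptions, but it cannot be omitted here. We construct a locally uniformly convex norm on $\ell_2$, as close as desired to the usual one, and a closed weakly convex set whose tube contains points without a nearest point.

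*Keywords:* Weak convexity, quasiball, local uniform convexity, metric projection, well posedness

*2020 Mathematics Subject Classification:* 41A50, 41A65, 46B20, 52A21

## 1. Introduction

Throughout, $E$ is a real Banach space and $\mathfrak B_R(c)$ is the closed ball of radius $R$ centered at $c$. A *quasiball* is a closed convex set $M\ne E$ with $0\in\operatorname{int}M$; it may be unbounded. Its Minkowski functional $\mu_M(x)=\inf\{t>0\mid x\in tM\}$ is sublinear and Lipschitz. For a nonempty closed set $A\subset E$ and a point $x\in E$ consider the problem
$$\min_{a\in A}\mu_M(x-a).\tag{1}$$
Its infimum $\varrho_M(x,A)$ is the *$M$-distance*, and its solution set $P_M(x,A)$ is the *$M$-projection*. The problem is *well posed* if all its minimizing sequences converge; their common limit is then the only solution. The *$M$-tube* around $A$ is
$$U_M(A)=\{x\in E\mid 0<\varrho_M(x,A)<1\}.$$
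The set $A$ is *weakly convex* with respect to (w.r.t.) $M$ if for all $a\in A$, $z\in\partial M$ and $t>0$
$$\varrho_M(a+tz,A)=t\quad\Longrightarrow\quad\varrho_M(a+z,A)=1.\tag{2}$$

For Euclidean balls, (2) describes Federer's sets of positive reach [7]. In a Hilbert space it describes the proximally smooth sets of Clarke, Stern and Wolenski [4], which are the uniformly prox-regular sets of Poliquin, Rockafellar and Thibault [12]. Bernard, Thibault and Zlateva [3] and Balashov and Ivanov [2] studied such sets in uniformly convex and uniformly smooth spaces. Quasiballs were treated by Ivanov [8], [9] and by Ivanov and Lopushanski [10].

We recall the properties of quasiballs used in [9]. For $z,z'\in M$ let $e(z,z')$ be the distance, in the norm of $E$, from $\frac{z+z'}2$ to $\partial M$. The quasiball $M$ is

- *boundedly uniformly convex* if $e(z_k,z_k')\to0$ implies $\|z_k-z_k'\|\to0$ for bounded sequences in $M$;
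- *locally uniformly convex* if $e(z,z_k)\to0$ implies $z_k\to z$ for $z,z_k\in M$;
- *fully 2-convex* if each bounded sequence in $M$ with $\lim_{n,k\to\infty}e(z_n,z_k)=0$ converges;
- *parabolic* if $M\setminus(2M-b)$ is bounded for each $b\in E$.

The first property implies the second and the third. The main result of [9] on sets, Theorem 2.5 there, is the following.

**Proposition 1.1.** *Let the quasiball $M$ be parabolic and boundedly uniformly convex, and let $A$ be closed with $U_M(A)\neq\emptyset$. Then weak convexity of $A$, well posedness of (1) on $U_M(A)$, and single-valuedness together with continuity of $P_M(\cdot,A)$ on $U_M(A)$ are equivalent. If $\mu_M$ is Fréchet differentiable off the origin, they hold exactly when $A+\operatorname{int}M\ne E$ and $\varrho_M(\cdot,A)$ is Fréchet subdifferentiable (equivalently, Fréchet differentiable, or continuously differentiable) on $U_M(A)$.*

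These assumptions force $E$ to be reflexive [9, Lemma 4.5]. The proof in [9] works for parabolic quasiballs that are both locally uniformly convex and fully 2-convex. In a reflexive space, full 2-convexity enters only in showing that projections onto a weakly convex set exist.

We determine the role of these assumptions. Once existence of projections is listed together with weak convexity, local uniform convexity alone suffices, without reflexivity or parabolicity (Theorem 2.1). It is also necessary (Theorem 2.2). For a locally bounded selection of the projection, continuity and differentiability need only be tested along one line through each point. Corollary 2.3 recovers Proposition 1.1 and gives further cases where existence is automatic.

One may then expect existence to be automatic for every locally uniformly convex ball in a reflexive space, as it is for closed convex sets. Theorem 2.4 shows that this is false. Its proof is the main part of the paper, and we know of no earlier example of this kind.

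The proof of Theorem 2.1 adapts Vlasov's method of $\delta$-suns and almost convex sets [14], [15] to tubes and to unbounded quasiballs. Vlasov's results include the fact that a Chebyshev set with continuous projection in a locally uniformly convex Banach space is a sun. Related results for asymmetric norms are due to Tsar'kov [13] and to Alimov and Tsar'kov [1].

Section 2 states the results. Sections 3 and 4 contain the two principal implications of Theorem 2.1, and Section 5 finishes the proofs of the positive results. The example is constructed in Sections 6 and 7.

## 2. Weakly convex sets

By a *selection* we mean a map $\pi:U_M(A)\to A$ with $\pi(x)\in P_M(x,A)$ for all $x$. If $M$ is bounded, every selection is locally bounded.

**Theorem 2.1.** *Let $M$ be a locally uniformly convex quasiball in a Banach space $E$, and let $A\subset E$ be closed with $U_M(A)\ne\emptyset$. The following assertions are equivalent:*

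(i) *$A$ is weakly convex w.r.t. $M$, and $P_M(x,A)\neq\emptyset$ for all $x\in U_M(A)$;*

(ii) *the problem (1) is well posed for all $x\in U_M(A)$;*

(iii) *$P_M(\cdot,A)$ is single-valued and continuous on $U_M(A)$;*

(iv) *there is a locally bounded selection $\pi$ such that, for each $x\in U_M(A)$, $\pi(x+t(x-\pi(x)))\to\pi(x)$ weakly as $t\to+0$;*

(v) *there is a locally bounded selection $\pi$ such that, for each $x\in U_M(A)$, the function $t\mapsto\varrho_M(x+t(x-\pi(x)),A)$ is differentiable at $t=0$.*

*If $\mu_M$ is Gâteaux differentiable at the points of $\partial M$, they are also equivalent to*

(vi) *a locally bounded selection exists and $\varrho_M(\cdot,A)$ is Gâteaux differentiable on $U_M(A)$.*

*If $\mu_M$ is Fréchet differentiable at the points of $\partial M$, they are also equivalent to*

(vii) *a locally bounded selection exists and $\varrho_M(\cdot,A)$ is continuously differentiable on $U_M(A)$.*

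**Theorem 2.2.** *Let $M$ be a quasiball in a Banach space. Assertion* (i) *of Theorem 2.1 implies assertion* (ii) *for every closed set $A$ if and only if $M$ is locally uniformly convex.*

**Corollary 2.3.** *In the setting of Theorem 2.1, let $E$ be reflexive and let $M$ be parabolic.*

(a) *Suppose that $M$ is fully 2-convex, or that one of the sets $A$ and $E\setminus(A+\operatorname{int}M)$ is weakly sequentially closed. Then weak convexity of $A$ alone is equivalent to* (i)–(v).

(b) *Suppose that $\mu_M$ is Fréchet differentiable at the points of $\partial M$. Then* (i)–(vii) *hold exactly when $A+\operatorname{int}M\neq E$ and $\varrho_M(\cdot,A)$ is Fréchet subdifferentiable on $U_M(A)$.*

The next theorem shows that the existence requirement in (i) cannot be deleted, and that part (a) needs some extra assumption. In particular, Proposition 1.1 fails if bounded uniform convexity is replaced by local uniform convexity and reflexivity.

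**Theorem 2.4.** *For every $\varepsilon\in(0,1)$ there are a symmetric locally uniformly convex quasiball $M\subset\ell_2$ with $\mathfrak B_{1-\varepsilon}(0)\subset M\subset\mathfrak B_1(0)$ and a closed set $A\subset\ell_2$ such that*

(a) *$A$ is the epigraph of a Lipschitz function on a hyperplane and is weakly convex w.r.t. $M$;*

(b) *for each $t\in(0,1)$ there is a point $x$ with $\varrho_M(x,A)=t$ and $P_M(x,A)=\emptyset$.*

We do not claim that this norm is smooth, and we leave open whether a smooth example exists.

## 3. Weak convexity and existence imply well posedness

From now on we abbreviate $\mu=\mu_M$, $\varrho=\varrho_M(\cdot,A)$ and $U=U_M(A)$. Sublinearity gives $\varrho(x')-\varrho(x)\le\mu(x'-x)$. Hence $\varrho$ is Lipschitz, $U$ is open, and for $a\in A$, $z\in M$
$$\varrho(a+tz)\ge t\quad\Longrightarrow\quad\varrho(a+sz)=s\quad\forall s\in[0,t].\tag{3}$$
Also, $E\setminus(A+\operatorname{int}M)=\{x\mid\varrho(x)\geq1\}$.

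In this section and the next, $M$ is locally uniformly convex. The following lemma assumes no boundedness of the sequence, which is what allows us to dispense with parabolicity.

**Lemma 3.1.** *Let $z,z_k\in M$, $s_k\to s>0$, $t_k\to t>0$, and $\liminf\mu(s_kz+t_kz_k)\ge s+t$. Then $z_k\to z$.*

**Proof.** The functions $\tau\mapsto1-\mu(z+\tau(z_k-z))$ are concave and nonnegative on $[0,1]$. Their values at the points $t_k/(s_k+t_k)$ tend to zero, and these points converge to an interior point of $[0,1]$. Hence the functions tend to zero uniformly.

Suppose that $\|z_k-z\|\ge\varepsilon>0$ along a subsequence. Take $z_k'\in[z,z_k]$ with $\|z_k'-z\|=\varepsilon$. The midpoints $y_k=\frac{z+z_k'}2$ are bounded and $\mu(y_k)\to1$. Thus $e(z,z_k')\le\|y_k-y_k/\mu(y_k)\|\to0$, contrary to local uniform convexity. □

Part (a) of the next lemma follows the argument of [9, Lemma 5.3], whose proof uses parabolicity to bound the minimizing sequence.

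**Lemma 3.2.** *Let $\varrho(x)>0$ and $s>0$.*

(a) *If $\varrho(x+sz)\ge\varrho(x)+s$ for some $z\in M$, then (1) is well posed at $x$.*

(b) *Let $a\in P_M(x,A)$ and $z=(x-a)/\varrho(x)$. If $z_k\in M$ and $\varrho(x+sz_k)\to\varrho(x)+s$, then $z_k\to z$ and $\varrho(x+sz)=\varrho(x)+s$.*

**Proof.** (a) Let $\{a_k\}$ be minimizing, and put $t_k=\mu(x-a_k)$, $z_k=(x-a_k)/t_k$. Then $\mu(sz+t_kz_k)\ge\varrho(x+sz)\ge s+\varrho(x)$. By Lemma 3.1, $a_k\to x-\varrho(x)z$.

(b) Since $\mu(\varrho(x)z+sz_k)=\mu(x+sz_k-a)\ge\varrho(x+sz_k)$, Lemma 3.1 gives $z_k\to z$. The equality follows by continuity. □

## 4. Radial continuity of a selection implies weak convexity

Given a selection $\pi$, put $v(x)=(x-\pi(x))/\varrho(x)\in\partial M$. By (3), $\varrho(x-tv(x))=\varrho(x)-t$ for small $t>0$. So the differentiability required in (v) means that
$$\varrho(x+tv(x))=\varrho(x)+t+o(t)\qquad(t\to+0).\tag{4}$$

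**Lemma 4.1.** *If $x\in U$ and $\pi(x+tv(x))\to\pi(x)$ weakly as $t\to+0$, then (4) holds.*

**Proof.** Put $r=\varrho(x)$, $a=\pi(x)$, $x_t=x+tv(x)$ and $a_t=\pi(x_t)$. Then $v(x_t)\to v(x)$ weakly, so $\liminf\mu(v(x)+v(x_t))\ge2$. By Lemma 3.1, $v(x_t)\to v(x)$ and $a_t\to a$ in norm. Apply $\mu$ to the identity
$$\Big(1+\frac tr\Big)(x-a_t)=(x_t-a_t)+\frac tr(a-a_t).$$
This gives $r+t\le\varrho(x_t)+o(t)$. The inequality $\varrho(x_t)\le r+t$ always holds. □

**Lemma 4.2.** *If a locally bounded selection satisfies (4) at every point of $U$, then $A$ is weakly convex w.r.t. $M$.*

**Proof.** Suppose that (2) fails for some $a$ and $z$. By (3) there is a largest $t_0\in(0,1)$ with $\varrho(a+t_0z)=t_0$. Put $x_0=a+t_0z$. Choose $R,C>0$ such that $\mathfrak B_R(x_0)\subset U$ and $\|v\|\le C$ on this ball. Let
$$\tilde\mu=\max\{\mu,\|\cdot\|/C\},\qquad s=\frac R{4C},\qquad S=\{y\in\mathfrak B_R(x_0)\mid\varrho(y)\le t_0+s\}.$$
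Fix $\varepsilon\in(0,\frac14)$ and put $\Phi(y)=(1-2\varepsilon)\tilde\mu(y-x_0)-\varrho(y)$. This function is continuous and bounded below on the closed set $S$. Ekeland's principle [6] gives $y\in S$ with
$$\Phi(y)\le\Phi(x_0),\qquad\Phi(y')\ge\Phi(y)-\frac\varepsilon C\|y'-y\|\quad\forall y'\in S.$$
The first inequality yields $(1-2\varepsilon)\tilde\mu(y-x_0)\le s$, and so $\|y-x_0\|\le R/2$.

If $\varrho(y)<t_0+s$, then $y'=y+tv(y)\in S$ for small $t>0$. Since $\tilde\mu(v(y))=1$, (4) would give
$$-\varepsilon t\le\Phi(y')-\Phi(y)\le-2\varepsilon t+o(t),$$
which is impossible. Thus $\varrho(y)=t_0+s$, and in particular $t_0+s<1$.

The vector $z_\varepsilon=(1-2\varepsilon)(y-x_0)/s$ lies in $M$, and $\|x_0+sz_\varepsilon-y\|\le\varepsilon R$. Hence $\varrho(x_0+sz_\varepsilon)\to t_0+s$ as $\varepsilon\to0$. Lemma 3.2(b) gives $\varrho(a+(t_0+s)z)=t_0+s$, contrary to the choice of $t_0$. □

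## 5. Proofs of Theorems 2.1, 2.2 and Corollary 2.3

**Proof of Theorem 2.1.** (i) ⇒ (ii). Let $x\in U$, $a\in P_M(x,A)$ and $z=(x-a)/\varrho(x)$. By (2), $\varrho(x+(1-\varrho(x))z)=1$, so Lemma 3.2(a) applies.

(ii) ⇒ (iii). Each $x\in U$ has exactly one projection $\pi(x)$. If $x_k\to x$, then $\mu(x-\pi(x_k))\le\mu(x-x_k)+\varrho(x_k)\to\varrho(x)$. Hence $\pi(x_k)\to\pi(x)$.

The implication (iii) ⇒ (iv) is clear. Lemmas 4.1 and 4.2 give (iv) ⇒ (v) ⇒ (i).

Clearly (vii) ⇒ (vi) ⇒ (v). Conversely, assume (i)–(v) and fix $x\in U$. As in [9, Lemma 7.1],
$$1-\mu(\pi(x)+v(x)-y)\le\varrho(y)\le\mu(y-\pi(x))\qquad\forall y\in E,$$
with equalities at $y=x$. Both bounds have derivative $\mu'(v(x))$ at $x$, in the sense in which $\mu$ is differentiable. So $\varrho'(x)=\mu'(v(x))$ in the same sense, which proves (vi).

In the Fréchet case, $\mu$ is differentiable on the open set $\{\mu>0\}$ by homogeneity. A continuous convex function has a norm continuous derivative on any open set where it is Fréchet differentiable [11, Chapter 2]. Since $v$ is continuous by (iii), we obtain (vii). □

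**Proof of Theorem 2.2.** Sufficiency is part of Theorem 2.1. Assume that (i) implies (ii) for all closed sets.

We first show that $M$ is strictly convex. If $\partial M$ contains a segment $[z_1,z_2]$ with $z_1\ne z_2$, take $p\in E^*$ with $p\le\mu$ and $p(z_1)=p(z_2)=1$. For $A=\{p\le0\}$ we have $\varrho=\max\{p,0\}$. The premise of (2) forces $p(a)=0$ and $p(z)=1$, so $A$ is weakly convex. Each $x\in U$ has the two projections $x-p(x)z_1$ and $x-p(x)z_2$. Thus (i) holds and (ii) fails, a contradiction.

Now take $A=\{a\mid\mu(-a)\ge1\}$. Subadditivity gives $\varrho(x)\ge1-\mu(-x)$. If $0<\mu(-x)<1$, and in particular if $x\in U$, this bound is attained at $a=x/\mu(-x)$.

Let $a\in A$, $z\in\partial M$, $x=a+tz$ and $\varrho(x)=t\in(0,1)$. Then $\mu(-x)=1-t$ and
$$-a=(1-t)\frac{-x}{1-t}+tz\notin\operatorname{int}M.$$
Strict convexity gives $z=-a$, so $\varrho(a+z)=\varrho(0)=1$. Hence $A$ satisfies (i), and therefore (ii).

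Let $z,z_k\in M$ and $b_k\in\partial M$ satisfy $\|b_k-\frac{z+z_k}2\|\to0$. Then $\mu(z)=1$. The point $x=-z/2$ has $\varrho(x)=\frac12$ and has the projection $-z$. Since $\mu(x+b_k)\le\frac12+o(1)$, the sequence $\{-b_k\}$ is minimizing. So $b_k\to z$, whence $z_k\to z$. □

For the corollary we use the following facts from [9], namely Propositions 4.1 and 5.2, Lemmas 5.4, 5.5 and 7.3, and inclusions (21) there. The first two facts originate in [8].

**Proposition 5.1.** *Let $E$ be reflexive, $M$ a parabolic locally uniformly convex quasiball, and $A$ closed with $U\neq\emptyset$. Put $S=\{x\mid0<\varrho(x)<\sup_E\varrho\}$.*

(a) *The set $(x-rM)\setminus(b-\operatorname{int}M)$ is bounded for $x,b\in E$ and $r\in(0,1)$.*

(b) *The problem (1) is well posed on a dense subset of $S$.*

(c) *If $A$ is weakly convex, then $A+\operatorname{int}M\ne E$. If in addition $M$ is fully 2-convex, each point of $U$ has a projection.*

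(d) *The problem (1) is well posed at each point of $S$ where $\varrho$ is Fréchet subdifferentiable.*

**Proof of Corollary 2.3.** (a) Let $A$ be weakly convex and $x\in U$. We must find a projection of $x$. The fully 2-convex case is Proposition 5.1(c).

In the other two cases, the same statement gives a point $b\in D:=E\setminus(A+\operatorname{int}M)$, so $U\subset S$. Choose $x_k\to x$ in $U$ having projections $a_k$. If $\varrho(x)<r<1$, then $a_k\in(x-rM)\setminus(b-\operatorname{int}M)$ for large $k$. Passing to a subsequence, we may assume that $a_k\to a$ weakly. Then $z_k=(x_k-a_k)/\varrho(x_k)$ converges weakly to $z=(x-a)/\varrho(x)\in M$.

If $A$ is weakly sequentially closed, then $a\in P_M(x,A)$. If $D$ is weakly sequentially closed, note that $a_k+z_k\in D$ by (2). Hence $x+(1-\varrho(x))z\in D$, and Lemma 3.2(a) applies.

(b) Assertion (i) gives a point with $\varrho=1$, and (vii) gives subdifferentiability. Conversely, $A+\operatorname{int}M\neq E$ implies $U\subset S$, and Proposition 5.1(d) gives (ii). □

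## 6. A Lipschitz function with many segments of unit slope

Let $\mathbb N=\{1,2,\dots\}$ and $I=\{*\}\cup\mathbb N^2$. Give the indices the weights $w_*=2$ and $w_{ik}=4^{-k}$. The weight of a subset of $I$ is the sum of the weights of its elements.

Let $H$ be the Hilbert space of real families $x=(x_\alpha)_{\alpha\in I}$ with $\|x\|^2=\sum w_\alpha x_\alpha^2<\infty$, ordered coordinatewise. Put $\|x\|_1=\sum w_\alpha|x_\alpha|\in[0,\infty]$. The set
$$H_0=\{x\in H\mid x_{ik}\ne0\text{ for some }(i,k)\in\mathbb N^2\}$$
is dense in $H$. The usual norms of $\ell_1$ and $\ell_2$ are denoted by $|\cdot|_1$ and $|\cdot|_2$. For a map $p$ on $H$ and points $x,x'$ we write $\Delta p=p(x')-p(x)$.

Given functions $\zeta_\alpha:H\to[0,1]$, $\alpha\in I$, we write $x\rhd x'$ if, for every $\alpha\ne*$ with $\zeta_\alpha(x)=0$, the numbers $x_\alpha,x'_\alpha$ are equal, or both at least $2$, or both at most $-2$. A map $p$ is *invariant* if $x\rhd x'$ implies $\Delta p=0$.

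**Proposition 6.1.** *There are Lipschitz functions $\zeta_\alpha:H\to[0,1]$ and $f,g_\alpha:H\to\mathbb R$ with the following properties.*

(a) *$\zeta(0)=0$. For $x\in H_0$, the support of $\zeta(x)$ has finite weight and $\|\zeta(x)\|_1\ge1$.*

(b) *All $\zeta_\alpha$ and $g_\alpha$ are invariant.*

(c) *If $x\le x'$, then $|\Delta\zeta_\alpha|\le\Delta g_\alpha$ and $\Delta f\le\|x'-x\|_1$.*

(d) *Let $x\le x'$ and $x\rhd x'$. If $\zeta_*(x)<1$, or if $x$ and $x'$ differ only in the coordinate $*$, then $\Delta f=\|x'-x\|_1$.*

The rest of this section proves the proposition. The idea is that a significant coordinate $x_{ij}$ hides the much lighter coordinates of the same row $i$. Only hidden coordinates get $\zeta_{ik}>0$, so changing them does not alter $\zeta$.

Put $s_+=\max\{s,0\}$ and $\theta(s)=\min\{1,s_+\}$. For $a,b\ge0$ put
$$\beta(a,b)=\min\{a,(2a-b)_+\}.$$
The function $\beta$ is positively homogeneous. It is nondecreasing and 2-Lipschitz in $a$, and nonincreasing and 1-Lipschitz in $b$. It equals $a$ for $b\le a$ and vanishes for $b\ge2a$. Consequently $\max\{\beta(a,b),\beta(b,a)\}=\max\{a,b\}$, and for $0\le2c\le\max\{a,b\}$
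$$\max\{a,c\}=\max\{a',c\},\ \ \max\{b,c\}=\max\{b',c\}\quad\Longrightarrow\quad\beta(a,b)=\beta(a',b').\tag{5}$$

Let $K=2^{10}$ and $\delta_{ik}=2^{-i-k^2}$ for $i\geq1$, $k\ge0$. Define the 1-Lipschitz functions
$$\nu^\pm(x)=\sup_{i,k\ge1}2^{-k}\min\{(\pm x_{ik})_+,\delta_{ik}\},\qquad\nu=\max\{\nu^+,\nu^-\}.$$
Thus $H_0=\{\nu>0\}$. For $i\in\mathbb N$ and $r>0$ put
$$y^\pm_{i0}(x)=\min\{2^{-i},(\nu(x)-2^{-i})_+\},\qquad y_{ik}^\pm(x)=\theta(\pm x_{ik}-\delta_{ik})\quad(k\ge1),$$
$$h_i^\pm(x,r)=\sup_{k\ge0}2^{-k}\theta\big(y_{ik}^\pm(x)/r\big),\qquad c_i^\pm=\beta(h_i^\pm,h_i^\mp),$$
$$h_i=\max\{h_i^+,h_i^-\}=\max\{c_i^+,c_i^-\}.$$
All these quantities vanish for $x\notin H_0$. Directly from the definition,
$$\frac r{r'}\,h_i^\pm(x,r)\le h_i^\pm(x,r')\le h_i^\pm(x,r)\qquad(0<r\le r').\tag{6}$$

The functions $y^\pm_{i0}$ vary on nonoverlapping intervals of values of $\nu$, so $\sum_i|\Delta y_{i0}^\pm|\le|\Delta\nu|$. For $k\ge1$ the functions $\pm y_{ik}^\pm$ are nondecreasing in $x$. It follows that $h^\pm=(h_i^\pm)_i$ and $c^\pm=(c_i^\pm)_i$ take values in $\ell_2$, and that for fixed $r$
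$$r|\Delta h^\pm|_2\le2\|x'-x\|,\qquad r|\Delta c^\pm|_2\le6\|x'-x\|,\tag{7}$$
$$r|(\mp\Delta h^\pm)_+|_2\le|\Delta\nu|,\qquad r|(\mp\Delta c^\pm)_+|_2\le3|\Delta\nu|\qquad\text{if }x\le x'.\tag{8}$$

Define
$$\lambda^\pm(x)=\sup_{r>0}r\,\theta\big(|c^\pm(x,r)|_2-K\big),\qquad\lambda=\max\{\lambda^+,\lambda^-\}.$$
These functions vanish outside $H_0$. By (7) they are finite and 6-Lipschitz.

**Lemma 6.2.** *There is a constant $C_0$ with $\nu\le C_0\lambda$. For $x\in H_0$ we have $K\le|h(x,\lambda(x))|_2\le2K$.*

**Proof.** Let $x\in H_0$. If $r>\lambda(x)$, then $|c^\pm(x,r)|_2<K+1$, and so $|h(x,r)|_2\le\sqrt2(K+1)\le2K$.

Choose $j$ with $2^{-j}\le\nu(x)<2^{1-j}$, and let $J=4K^2+1$. For $j<i\le j+J$ we have $y_{i0}^\pm(x)=2^{-i}$, hence $h_i(x,2^{-j-J})=1$. Thus $|h(x,2^{-j-J})|_2>2K$, which forces $\lambda(x)\ge2^{-j-J}$. So $C_0=2^{J+1}$ works.

If $r<\lambda(x)$, there is $r'>r$ with $\max_\pm|c^\pm(x,r')|_2>K$. Hence $|h(x,r)|_2>K$. Finally, $|h(x,\cdot)|_2$ is continuous by (6). □

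For $x\in H_0$ put
$$m_i(x)=h_i(x,\lambda(x))^2,\qquad G^\pm(x)=\lambda(x)\,c^\pm(x,\lambda(x)),$$
and let $m=G^\pm=0$ outside $H_0$. Thus $|m|_1\le4K^2$. Next put
$$u_i^\pm(x,r)=\max\Big\{h_i^\pm(x,r)^2,\frac{m_i(x)}K\Big\},\qquad V^\pm=\Big(1+\sum_iu_i^\pm\Big)^{1/2},$$
$$s_i=\max\{u_i^+,u_i^-\}-\frac{m_i}K=\Big(h_i^2-\frac{m_i}K\Big)_+.$$
Call $r$ *dyadic* if $r=2^n$ for some $n\in\mathbb Z$. We define $\zeta_*=\theta(\lambda)$ and
$$\zeta_{ik}(x)=\sup_{r\text{ dyadic}}\min\Big\{\theta\big(K-V^+(x,r)-V^-(x,r)\big),\ \theta\Big(\frac{4^ks_i(x,r)}K-1\Big)\Big\}.\tag{9}$$
Clearly $\zeta=0$ outside $H_0$. For $x\in H_0$ let $r_0(x)$ be the least dyadic $r$ with $|h(x,r)|_2<K$. By (6), (7) and Lemma 6.2, it exists and exceeds $\lambda(x)$.

**Lemma 6.3.** *Let $x\in H_0$. If the term of (9) corresponding to $r$ is positive, then*
$$K4^{-k}<h_i(x,r_0(x))^2\le m_i(x),\qquad\delta_{ik}\le\nu(x),\qquad\lambda(x)<r<2^k.\tag{10}$$
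*Moreover, Proposition 6.1(a) holds.*

**Proof.** Positivity gives $|h(x,r)|_2\le V^++V^-<K$, so $r\ge r_0(x)>\lambda(x)$. It also gives $K4^{-k}<h_i(x,r)^2$. Together with (6) and the bound $h_i\le1/r$, this proves the first and third statements of (10).

Since $h_i(x,r)>2^{-k}$, one of the numbers $y_{ij}^\pm(x)$ with $0\le j<k$ is positive. Hence $\nu(x)\ge2^{-j}\delta_{ij}\ge\delta_{ik}$.

By (10), the weight of the support of $\zeta(x)$ is at most $2+\frac43|m(x)|_1/K$. It remains to bound $\|\zeta(x)\|_1$ from below. By (6) there is a dyadic $r$ with $K/8<|h(x,r)|_2\le K/4$. For this $r$,
$$V^\pm\le\Big(1+\frac{K^2}{16}+4K\Big)^{1/2}\le\frac K3,\qquad\sum_is_i\ge\frac{K^2}{64}-4K=12K.$$
For each $i$ with $s_i>0$ choose $k\geq1$ such that $s_i/(8K)<4^{-k}\le s_i/(2K)$. Then $\zeta_{ik}(x)=1$. Summing over $i$ gives $\|\zeta(x)\|_1\ge12/8$. □

**Lemma 6.4.** *The maps $\beta(\nu^\pm,\nu^\mp)$, $\nu$, $\lambda^\pm$, $G^\pm$, $m$, $u_i^\pm(\cdot,r)$ for each $r>0$, and $\zeta_\alpha$ are invariant.*

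**Proof.** Let $x\rhd x'$. If $x\notin H_0$, only the coordinate $*$ can change, and none of these maps depends on it. So let $x\in H_0$ and $r_0=r_0(x)$.

A coordinate $(i,k)$ with $\zeta_{ik}(x)=0$ makes the same contribution to $\nu^\pm$, and has the same $y_{ik}^\pm$, at $x$ and at $x'$. If $\zeta_{ik}(x)>0$, then $2^{-k}\delta_{ik}\le\nu(x)/2$ by (10). Hence $\max\{\nu^\pm(\cdot),\nu(x)/2\}$ takes equal values at $x$ and $x'$. By (5), so do $\beta(\nu^\pm,\nu^\mp)$, and therefore so do $\nu$ and $y_{i0}^\pm$.

Put $b_i=h_i(x,r_0)/\sqrt K$. By (10), $\zeta_{ik}(x)>0$ implies $2^{-k}<b_i$. Therefore
$$\max\{h_i^\pm(x',r),b_i\}=\max\{h_i^\pm(x,r),b_i\}\qquad\forall r>0.\tag{11}$$
For $r\le r_0$ we have $2b_i\le h_i(x,r)$, so (5) gives $c^\pm(x',r)=c^\pm(x,r)$. In particular $h(x',r_0)=h(x,r_0)$. For $r\ge r_0$ it follows that $|c^\pm(\cdot,r)|_2\le|h(\cdot,r_0)|_2<K$ at both points. Thus $\lambda^\pm(x')=\lambda^\pm(x)$.

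Since $\lambda(x)<r_0$, the values of $G^\pm$ and $m$ agree as well. Finally, $b_i^2\le m_i(x)/K$, so (11) shows that the values of $u_i^\pm(\cdot,r)$ agree. The claim for $\zeta$ follows from its definition. □

A map $p$ from $H$ into a normed space is *controlled* if it is invariant and there is an invariant Lipschitz function $g$ such that the norm of $\Delta p$ is at most $\Delta g$ whenever $x\le x'$. Controlled maps are Lipschitz: compare two points with their coordinatewise minimum. A Lipschitz function of finitely many controlled maps is controlled.

A Lipschitz map $p$ from $H$ into $\mathbb R$, $\ell_1$ or $\ell_2$ is *almost increasing* if the norm of $(-\Delta p)_+$ has such a majorant $\Delta g$ for $x\le x'$. An invariant almost increasing map into $\mathbb R$ or $\ell_1$ is controlled, because
$$|\Delta p|_1=\Delta\sum_ip_i+2|(-\Delta p)_+|_1.\tag{12}$$

**Lemma 6.5.** *The functions $\nu$, $\lambda$, $\zeta_\alpha$ and the map $\lambda m:H\to\ell_1$ are controlled.*

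**Proof.** We use Lemma 6.4 throughout. The functions $\pm\beta(\nu^\pm,\nu^\mp)$ are invariant, Lipschitz and nondecreasing, hence controlled. So $\nu$ is controlled. By (8), $\mp\Delta\lambda^\pm\le3|\Delta\nu|$ for $x\le x'$. By (12), $\lambda^\pm$ and $\lambda$ are controlled.

*The map $\lambda m$.* By (6) and Lemma 6.2,
$$|rc^\pm(x,r)-G^\pm(x)|_2\le6K(r-\lambda(x))\qquad(r\ge\lambda(x),\ r>0).$$
Take $r=\max\{\lambda(x),\lambda(x')\}$. If $r=0$, then $\Delta G^\pm=0$. Otherwise
$$|\Delta G^\pm-r\Delta c^\pm(\cdot,r)|_2\le6K|\Delta\lambda|.$$
By (7) and (8), the maps $\pm G^\pm:H\to\ell_2$ are almost increasing.

Put $Q_i^\pm=(G_i^\pm)^2/\lambda$ on $H_0$ and $Q^\pm=0$ elsewhere. For every real $b$ we have $Q_i^\pm\ge2bG_i^\pm-b^2\lambda$, with equality at $x\in H_0$ for $b=c_i^\pm(x,\lambda(x))$. The Cauchy–Schwarz inequality therefore gives, for all $x,x'$,
$$|(Q^\pm(x)-Q^\pm(x'))_+|_1\le4K\,|(G^\pm(x)-G^\pm(x'))_+|_2+4K^2|\Delta\lambda|.$$
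(For $x\notin H_0$ the left side is zero.) So $\pm Q^\pm:H\to\ell_1$ are almost increasing and invariant, hence controlled. Since $\lambda m_i=\max\{Q_i^+,Q_i^-\}$, the map $\lambda m$ is controlled.

*The functions $\zeta_\alpha$.* The claim is clear for $\zeta_*$. Fix $(i,k)$ and put $\delta=\delta_{ik}/(3C_0)$. By (10) and Lemma 6.2, $\zeta_{ik}=0$ where $\lambda<3\delta$. Moreover, the supremum in (9) may be restricted to the finitely many dyadic $r\in(3\delta,2^k)$. Put
$$\tilde m=\frac{\lambda m}{\max\{\lambda,\delta\}},\qquad\chi=K\theta(\lambda/\delta-1).$$
Both maps are controlled. For $\tilde m$ this follows from $\delta|\Delta\tilde m|_1\le|\Delta(\lambda m)|_1+4K^2|\Delta\lambda|$.

For fixed $r$ consider the invariant functions $\min\{u_i^\pm,\chi\}$ and $\min\{V^\pm,\chi\}$. They do not change if $m$ is replaced by $\tilde m$ in their definitions, because $\tilde m=m$ wherever $\chi\ne0$. The expressions defining $u_i^\pm$ and $V^\pm$ are nondecreasing in $h^\pm$. They are also Lipschitz in $(h^\pm,m)\in\ell_2\times\ell_1$ for $0\le h_j^\pm\le1$ and $m_j\ge0$. By (7) and (8), each of the four functions is almost increasing up to sign. By (12), each is controlled.

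In (9), restricted to the finitely many $r$ above, use the first formula for $s_i$ and replace $u_i^\pm$, $V^\pm$, $m_i$ by $\min\{u_i^\pm,\chi\}$, $\min\{V^\pm,\chi\}$, $\tilde m_i$. The result is a controlled function $\tilde\zeta\ge0$. Where $\lambda\ge2\delta$ we have $\chi=K$ and $\tilde\zeta=\zeta_{ik}$. Hence $\zeta_{ik}=\min\{\tilde\zeta,\theta(\lambda/\delta-2)\}$, and $\zeta_{ik}$ is controlled. □

**Proof of Proposition 6.1.** Lemmas 6.3–6.5 provide the functions $g_\alpha$ and all the assertions about $\zeta$. It remains to construct $f$.

Put $\varphi_{ik}=\theta(4^km_i-1)$. The intervals $(4^{-k},2\cdot4^{-k})$ are disjoint, so the map $m\mapsto\varphi$ is 1-Lipschitz from $|\cdot|_1$ to $\|\cdot\|_1$. It vanishes at $0$. Hence
$$\|\Delta(\lambda\varphi)\|_1\le|\Delta(\lambda m)|_1+8K^2|\Delta\lambda|,$$
and $\lambda\varphi$ is controlled in the norm $\|\cdot\|_1$. Define
$$\tau_{ik}=\big(\lambda+\delta_{ik}-(1+C_0)\lambda\varphi_{ik}\big)_+,$$
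$$n(\xi)=\sup\Big\{\sum_{i,k}w_{ik}p_{ik}(\xi_{ik})_+\ \Big|\ 0\le p_{ik}\le1,\ \sum_{i,k}w_{ik}p_{ik}\le6K^2\Big\},$$
$$\Lambda(x,\tau)=2x_*+n(x-\tau)-n(-x-\tau).$$

For fixed $\tau\ge0$ the function $\Lambda(\cdot,\tau)$ is Lipschitz on $H$, with a constant independent of $\tau$. For $x\le x'$ it satisfies $\Lambda(x',\tau)-\Lambda(x,\tau)\le\|x'-x\|_1$. Indeed, in each coordinate the increase of $(x_{ik}-\tau_{ik})_+$ and the decrease of $(-x_{ik}-\tau_{ik})_+$ add up to at most $x_{ik}'-x_{ik}$. Furthermore, for all $x,x'$,
$$|\Lambda(x,\tau(x'))-\Lambda(x,\tau(x))|\le12K^2|\Delta\lambda|+2(1+C_0)\|\Delta(\lambda\varphi)\|_1.$$
Choose an invariant Lipschitz function $g$ such that the right side is at most $\Delta g$ for $x\le x'$. Then
$$f(x)=\Lambda(x,\tau(x))-g(x)$$
is Lipschitz and satisfies (c).

Assertion (d) is immediate if only the coordinate $*$ changes, which covers the case $x\notin H_0$. So let $x\le x'$, $x\rhd x'$ and $0<\lambda(x)<1$. The values of $\lambda,m,\tau,g$ at $x$ and $x'$ coincide. The set $S=\{(i,k)\mid4^km_i\ge1\}$ has weight at most $\frac43|m|_1\le6K^2$.

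Outside $S$ we have $\tau_{ik}=\lambda+\delta_{ik}$. There $|x_{ik}|\le\tau_{ik}$, since otherwise $h_i(x,\lambda)\ge2^{-k}$. The same holds for $x'$. At both points the suprema defining $n$ are therefore attained at the indicator of $S$, and
$$\Delta f=2(x_*'-x_*)+\sum_{i,k}w_{ik}\big(T_{ik}(x'_{ik})-T_{ik}(x_{ik})\big),$$
where $T_{ik}(s)=(s-\tau_{ik})_+-(-s-\tau_{ik})_+$.

If $\zeta_{ik}(x)>0$, then (10) gives $\varphi_{ik}=1$ and $\delta_{ik}\le C_0\lambda$, so $\tau_{ik}=0$. In every case $\tau_{ik}\le2$. By the definition of $\rhd$, the function $T_{ik}$ has slope $1$ between $x_{ik}$ and $x_{ik}'$ whenever these numbers differ. This proves (d). □

## 7. Proof of Theorem 2.4

Take the functions of Proposition 6.1, normalized by $g_\alpha(0)=0$. Choose $\omega_*=1$ and $\omega_{ik}\in(0,\frac12]$ such that $\sum w_\alpha\omega_\alpha(1+\operatorname{Lip}g_\alpha)<\infty$. Define
$$b(s,c)=c+(1-c)\,\theta(|s|-3),\qquad\psi(x,\zeta)=\sum_\alpha w_\alpha\omega_\alpha\int_0^{x_\alpha}b(s,\zeta_\alpha)\,ds,$$
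$$F(x)=f(x)+\psi(x,\zeta(x))-4\sum_\alpha w_\alpha\omega_\alpha g_\alpha(x).$$
For $\zeta,\zeta'\in[0,1]^I$ the function $\psi(\cdot,\zeta)$ is $\|\omega\|$-Lipschitz, and
$$|\psi(x,\zeta)-\psi(x,\zeta')|\le4\sum_\alpha w_\alpha\omega_\alpha|\zeta_\alpha-\zeta'_\alpha|.$$
Hence $F$ is Lipschitz. By Proposition 6.1(b) and (c),
$$\Delta F\le\Delta f+\psi(x',\zeta(x'))-\psi(x,\zeta(x'))\qquad\text{for }x\le x',\tag{13}$$
with equality if also $x\rhd x'$.

The set $Z=\{z\in H\mid0\le z_\alpha\le1,\ \|z\|_1\le1\}$ is closed and convex and lies in the unit ball. Let $d(z)$ be the distance from $z$ to $Z$, and put
$$q(z)=\frac12\sum_\alpha w_\alpha\omega_\alpha z_\alpha^2,\qquad N(z)=\sup_{x\in H,\ s>0}\frac{f(x+sz)-f(x)}s.$$
The function $N$ is sublinear, $\operatorname{Lip}N\le\operatorname{Lip}f$, and $N(z)\le\|z\|_1$ on $Z$. With $C=\operatorname{Lip}F+\operatorname{Lip}f+1$ define
$$\gamma_j(z)=\max\Big\{N(z),\ 1+Cd(z)+\frac{\|z\|^2-1}j\Big\},\qquad\gamma=q+Cd+d^2+\sum_{j\ge1}2^{-j}\gamma_j.$$
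Summing a series of convex functions to gain local uniform convexity is a standard device of renorming theory; see [5]. The function $\gamma$ is convex and bounded on bounded sets, hence Lipschitz on bounded sets. It satisfies
$$\gamma\ge N+q+Cd\ \text{ on }H,\qquad\gamma\le1+q\ \text{ on }Z.\tag{14}$$

**Lemma 7.1.** *If $\gamma(z)+\gamma(z^n)-2\gamma\big(\frac{z+z^n}2\big)\to0$, then $z^n\to z$.*

**Proof.** Call the expression in the statement the defect of $\gamma$ at $(z,z^n)$. The defect of each convex summand of $\gamma$ also tends to zero.

Suppose first that $z\in Z$ and $\|z\|_1=1$. The summand $d^2$ gives $d(z^n)\to0$, and $q$ gives coordinatewise convergence. So the points $\bar z^n\in Z$ nearest to $z^n$ converge to $z$ coordinatewise. By dominated convergence,
$$\|\bar z^n-z\|^2\le\|\bar z^n-z\|_1=\|\bar z^n\|_1-1+2\|(z-\bar z^n)_+\|_1\le2\|(z-\bar z^n)_+\|_1\to0.$$
Thus $z^n\to z$.

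In every other case $N(z)<1+Cd(z)$. Then, for some $j$, the function $\gamma_j-\|\cdot\|^2/j$ is convex on a ball $\mathfrak B_r(z)$. Suppose that $\|z^n-z\|\ge s$ along a subsequence, where $0<s\le r$. Let $\bar z^n\in[z,z^n]$ be at distance $s$ from $z$. The defect of $\gamma_j$ at $(z,\bar z^n)$ is at least $s^2/(2j)$. Its defect at $(z,z^n)$ is no smaller, because $\phi(0)+\phi(t)-2\phi(t/2)$ is nondecreasing in $t\geq0$ for convex $\phi$. This is a contradiction. □

**Lemma 7.2.** *For $x\in H_0$ and $t\in(0,1)$ there is $z\in Z$ such that $N(z)\ge1$, $z_\alpha\le\zeta_\alpha(x)$ whenever $|x_\alpha|\le2$, and the point $v=x-tz$ satisfies*
$$F(v)+\gamma(z)\le F(v+z-z')+\gamma(z')\qquad\forall z'\in H.\tag{15}$$

**Proof.** Write $\zeta=\zeta(x)$. For $\sigma\in[0,1]$ consider the scalar equations
$$z_\alpha=\big(b(x_\alpha-tz_\alpha,\zeta_\alpha)-\sigma/\omega_\alpha\big)_+.\tag{16}$$
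The right side is a contraction of $[0,1]$ with constant $t$. So there is a unique solution $z_\alpha(\sigma)\in[0,1]$, and it is continuous in $\sigma$.

If $|x_\alpha|\le2$, then $z_\alpha(\sigma)\le\zeta_\alpha$. Hence all the families $z(\sigma)$ are supported in one set of finite weight, and $\|z(\sigma)\|_1$ is continuous. We have $\|z(0)\|_1\ge\|\zeta\|_1\ge1$ and $z(1)=0$. Fix $\sigma$ such that $z=z(\sigma)$ has $\|z\|_1=1$.

If $\zeta_\alpha=0$ and $z_\alpha>0$, then $|v_\alpha|>3$ by (16). Therefore $x\rhd v$ and $\zeta(v)=\zeta$. For the same reason $v\rhd v+z$ and $\zeta(v+z)=\zeta$. If $\zeta_*=1$, then $z_*=1-\sigma\le1/w_*=\frac12$, so $\sigma\geq\frac12$ and all $z_{ik}$ vanish. In either case Proposition 6.1(d) gives $f(v+z)-f(v)=1$. In particular $N(z)\ge1$.

Let $z'\in Z$. Apply (13) to the pair $v+z-z'\le v+z$, and its equality case to the pair $v\le v+z$. Subtracting gives
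$$F(v+z-z')-F(v)\ge1-N(z')+\psi(v+z-z',\zeta)-\psi(v,\zeta).$$
Put $b_\alpha=b(v_\alpha,\zeta_\alpha)$. Since $b$ is 1-Lipschitz in its first argument,
$$\psi(v+z-z',\zeta)-\psi(v,\zeta)+q(z')-q(z)\ge\sum_\alpha w_\alpha\omega_\alpha(b_\alpha-z_\alpha)(z_\alpha-z'_\alpha).$$
By (16), $\omega_\alpha(b_\alpha-z_\alpha)\le\sigma$, with equality when $z_\alpha>0$. So the last sum is at least $\sigma(1-\|z'\|_1)\ge0$. We have shown that
$$F(v)+1+q(z)\le F(v+z-z')+N(z')+q(z')\qquad\forall z'\in Z.$$

The gradient of $q$ has norm at most $1$ on $Z$. Hence the value of the right side at an arbitrary $z'\in H$ is at least its value at the nearest point of $Z$, minus $Cd(z')$. Now (14) gives (15). □

**Proof of Theorem 2.4.** We realize $\ell_2$ as the Hilbert sum $E=H\times\mathbb R$. Put $\eta=\varepsilon/3$, and choose $\kappa>0$ such that $\kappa|\gamma(z/\eta)|\le\eta$ for $\|z\|\le1$. Define
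$$\tilde F(x)=\kappa F(x/\eta),\qquad\tilde\gamma(z)=\kappa\gamma(z/\eta)-1+2\eta,$$
$$A=\operatorname{epi}\tilde F,\qquad M=\mathfrak B_1(0)\cap\operatorname{epi}\tilde\gamma\cap(-\operatorname{epi}\tilde\gamma),$$
where $\operatorname{epi}$ denotes the epigraph. On the unit ball of $H$ we have $-1+\eta\le\tilde\gamma\le-1+\varepsilon$. Hence $M$ is a symmetric quasiball containing $\mathfrak B_{1-\varepsilon}(0)$, and
$$\xi(z):=(\eta z,\tilde\gamma(\eta z))\in M\qquad\forall z\in Z.$$

*Local uniform convexity.* Suppose that the midpoints of $(z,y)\in M$ and $(z^n,y^n)\in M$ approach $\partial M$. It suffices to prove convergence along subsequences on which they approach the boundary of one fixed set among the three defining $M$. The case of the Hilbert ball is clear, and by symmetry it remains to treat $\operatorname{epi}\tilde\gamma$. In that case
$$y+y^n-2\tilde\gamma\Big(\frac{z+z^n}2\Big)\to0.$$
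This expression is the sum of three nonnegative terms: $y-\tilde\gamma(z)$, $y^n-\tilde\gamma(z^n)$, and the defect of $\tilde\gamma$. Each therefore tends to zero. Lemma 7.1 gives $z^n\to z$, and then $y^n\to y$.

*Normal segments through a dense set.* Let $p=(\eta x,y)\in U$ with $x\in H_0$, and let $t=\varrho(p)$. Take $z$ and $v$ from Lemma 7.2, and put $a=(\eta v,\kappa F(v))\in A$. By (15),
$$a+\xi(z)\notin A+\operatorname{int}\operatorname{epi}\tilde\gamma.$$
So $\varrho(a+\xi(z))\ge1$, and (3) gives $\varrho(a+s\xi(z))=s$ for $s\in[0,1]$.

The points $p$ and $a+t\xi(z)$ have the same first component and the same distance $t$. We claim that they coincide. Since $\tilde F$ is Lipschitz and $M$ is bounded, for each $s>0$ there is $r\in(0,t)$ with $A+(0,s)+rM\subset A$. Adding $(0,s)$ to a point at distance $t$ therefore lowers its distance by at least $r$. This proves the claim, and so
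$$\varrho\big(p+(1-\varrho(p))\,\xi(z)\big)=1.\tag{17}$$

*Weak convexity.* Let $p\in U$ be arbitrary and $t=\varrho(p)$. Choose $p^n=(\eta x^n,y^n)\to p$ in $U$ with $x^n\in H_0$. Let $z^n$ be the corresponding vectors from the preceding step. By (17) and the boundedness of $M$,
$$\varrho\big(p+(1-t)\xi(z^n)\big)\to1.$$
If $p$ has a projection $a$, Lemma 3.2(b) gives
$$\xi(z^n)\to\frac{p-a}t,\qquad\varrho\Big(a+\frac{p-a}t\Big)=1.\tag{18}$$
The second relation, together with (3), proves (2). Thus $A$ is weakly convex w.r.t. $M$.

*Points without projections.* The function $y\mapsto\varrho((0,y))$ is continuous, vanishes for large $y$, and tends to $+\infty$ as $y\to-\infty$. So for each $t\in(0,1)$ there is $p=(0,y)$ with $\varrho(p)=t$.

For this point $x^n\to0$. By Lemma 7.2, for each $\alpha$ and all large $n$,
$$0\le z_\alpha^n\le\zeta_\alpha(x^n),$$
and the right side tends to $\zeta_\alpha(0)=0$. If $p$ had a projection, then by (18) the sequence $\{z^n\}$ would converge in norm, necessarily to $0$. This contradicts $N(z^n)\ge1$. Hence $P_M(p,A)=\emptyset$. □
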